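# The Minimax Exponent in the Median-Restricted Partially Linear Binary Choice Model

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study how accurately the slope $\beta$ can be estimated in the model $Y=I(V+X^T\beta+g(Z)\ge\zeta)$, where $g$ is unknown and the error $\zeta$ has conditional median zero. The design is nondegenerate, $X$ and $Z$ are bounded, $Z$ has dimension $d$, and $g$ is Hölder of order $s$. The centred choice probability, weighted by the design density, crosses zero transversally and is Hölder of order $\kappa\ge1$ in the index and of order $s$ in $Z$. We show that the minimax rate is $n^{-\gamma}$ up to logarithmic factors, where

$$\gamma=\min\Big\{\frac{\kappa}{2\kappa+1},\ \frac{\kappa}{2+1/\kappa+d/s},\ \frac{4-2/\kappa}{4+2/\kappa+d/s}\Big\}.$$

Moreover, every estimator fails to achieve any given larger exponent at some fixed law of the model. The cube-root rate is therefore unattainable when $d/s>(1-1/\kappa)\min(3\kappa+1,8)$, and can be beaten under the reverse strict inequality. For $\kappa=1$ it is unattainable for every finite $s$.

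**Key Words:** Binary choice; Cube-root rate; Information percolation; Maximum score; Minimax rate; Nuisance parameter; Partially linear model.

## 1 Introduction

Consider a binary response generated by

$$Y=I(U\ge\zeta),\qquad U=V+X^T\beta+g(Z),\qquad \mathrm{Med}(\zeta\mid V,X,Z)=0. \tag{1}$$

The coefficient of the scalar covariate $V$ is set to one to fix the scale, $\beta$ is the parameter of interest, and $g$ is a nuisance function. Delsol and Van Keilegom (2015, Section 6.2) list this model among the applications of their theory of non-smooth semiparametric M-estimation. They propose a profile maximum score estimator and expect it to converge at the cube-root rate, without specifying regularity conditions. In their fully worked example the nuisance function multiplies an indicator, whereas here it lies inside the indicator. This suggests a question that precedes the study of any particular estimator: what does it cost not to know $g$?

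When $g$ is known, the problem is well understood. The maximum score estimator of Manski (1975) converges at rate $n^{-1/3}$ (Kim and Pollard, 1990). With $\kappa\ge2$ derivatives in the index, smoothing gives the rate $n^{-\kappa/(2\kappa+1)}$, which is optimal (Horowitz, 1992, 1993).

With a nuisance function, the closest results give sufficient conditions under which little or nothing is lost. Krief (2014) integrates local smoothed maximum score estimators in model (1), and obtains rates close to $n^{-1/2}$ when enough derivatives exist. Chen, Lee and Sung (2014) retain the cube-root limit with generated regressors that converge faster than $n^{-1/3}$. Chen and Gao (2026) treat the related problem of integrating over an upper contour set of a $\kappa$-smooth regression function. For a $d$-dimensional boundary they attain the optimal rate $n^{-\kappa/(2\kappa+1)}$ when $\kappa\ge d/2+1$. We know of no earlier lower bound showing that $g$ can slow down the estimation of $\beta$ in (1).

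We determine the minimax exponent over the Hölder classes of Section 2, for all $\kappa\ge1$, $s>0$ and $d\ge1$. It is the smallest of three numbers. The first is Horowitz's exponent. The second corresponds to the nonparametric rate for $g$ raised to the power $\kappa$. The third comes from a quadratic functional. We also show that the loss occurs at fixed laws, so that it concerns pointwise $O_P$ statements as well as uniform ones. We do not determine the exact logarithmic factors, and our estimator uses knowledge of $\kappa$ and $s$.

Several ideas in the proofs are borrowed. Expanding around a pilot estimator and estimating the polynomial terms without bias goes back to Ibragimov, Nemirovski and Khasminskii (1986). Truncating such terms across resolutions appears in Kerkyacharian and Picard (1996) and Robins et al. (2008). Rates of the second type arise for worst-case Hölder functionals of a Gaussian mean (Koltchinskii and Zhilova, 2021), and rates of the third type in Bickel and Ritov (1988). Our lower bound combines moment matching, as in Lepski, Nemirovski and Spokoiny (1999), with the information-percolation method of Polyanskiy and Wu (2020) and Abbe and Boix-Adserà (2020). Two difficulties are specific to (1). The alternatives must keep the decision boundary exactly partially linear, and the upper bound must show that terms of order three and higher create no further regime.

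Section 2 defines the model. Sections 3 and 4 contain the upper and lower bounds, and Section 5 works out special cases. All proofs are collected in the Appendix.

## 2 Notations and definitions

We observe $n$ independent copies of $(Y,V,X,Z)$, with $V\in\mathbb R$, $X\in[-1,1]^p$ and $Z\in[0,1]^d$. Put $S=2Y-1$ and $\tilde X=(1,X^T)^T$, and let $P_X$ be the law of $X$. For $a>0$, the $C^a$ norm is the maximum of the supremum norms of the derivatives up to order $\lceil a\rceil-1$ and of the Hölder constants, with exponent $a-\lceil a\rceil+1$, of those of highest order.

Let $f(u,z|x)$ be the conditional density of $(U,Z)$ given $X=x$, and define

$$q(u,z|x)=E(S\mid U=u,X=x,Z=z)\,f(u,z|x).$$

Fix $\kappa\ge1$, $s>0$ and $L\ge64$. The model $\mathcal P$ consists of the laws satisfying (1) and the following conditions.

**(A1)** The smallest eigenvalue of $E\tilde X\tilde X^T$ is at least $1/L$.

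**(A2)** $\|g\|_{C^s}\le L$ and $\|\beta\|_1+\|g\|_\infty\le1/8$.

**(A3)** The density $f$ exists and is bounded by $L$.

**(A4)** $\|q(\cdot,z|x)\|_{C^\kappa[-1,1]}\le L$ and $\|q(u,\cdot|x)\|_{C^s}\le L$ for all $x$, $z$ and $|u|\le1$.

**(A5)** $u\,q(u,z|x)\ge u^2/L$ for all $x$, $z$ and $|u|\le1$.

**Remark 1**

(i) The law of the covariates is unknown, $X$ may be discrete, and no smoothness in $x$ is required. Heteroskedasticity is allowed.

(ii) Assumption (A5) is the transversality condition. It makes the population score decrease quadratically away from its maximum.

Throughout we write $A=2+1/\kappa$, $D=d/s$, and

$$\gamma_1=\frac1A,\qquad \gamma_2=\frac{\kappa}{A+D},\qquad \gamma_3=\frac{4-2/\kappa}{2A+D},\qquad \gamma=\min(\gamma_1,\gamma_2,\gamma_3).$$

## 3 Rate of convergence

Our estimator starts from a local polynomial pilot for $\xi(z)=(g(z),\beta^T)^T$, whose error is of order $\varepsilon_0=n^{-1/(A+D)}$ up to a logarithm. We express this error, up to roughly $\varepsilon_0^\kappa$, as a polynomial in the derivatives of the local score at the pilot. We then estimate the integral over $z$ of each monomial from independent subsamples. The full construction is part of the proof.

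**Remark 2**

(i) Each factor of a monomial is split into resolution levels, and products that are too small to matter are discarded.

(ii) The finest factor of each remaining product is integrated directly against the others. This saves one factor $h^{-d}$ in the variance, where $h$ is the bandwidth in $z$.

**Theorem 1** *There exist an estimator $\hat\beta_n$ and a constant $C$ such that, for all large $n$,*

$$\sup_{P\in\mathcal P}E_P\|\hat\beta_n-\beta\|\le C(\log n)^C\,n^{-\gamma}.$$

## 4 Lower bounds

We next show that the exponent in Theorem 1 cannot be increased.

**Remark 3**

(i) In all the laws used below, $(V,X,Z)$ is uniform on $[-2,2]\times[-1,1]^p\times[0,1]^d$, and $\zeta$ is independent of $V$ given $(X,Z)$. The bounds therefore persist when this information is supplied.

(ii) The idea behind $\gamma_2$ is to add to the choice probability an oscillation of wavelength about $w$ and amplitude $w^\kappa X_1$, whose phase is tied to $g$. Reversing its sign changes $\beta$ by order $w^\kappa$. When $g$ cannot be located to within $w$, the phase is unknown and the reversal cannot be detected.

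**Theorem 2** *There exists $c_0>0$ such that, for all large $n$,*

$$\inf_{\hat\beta_n}\sup_{P\in\mathcal P}P\Big(\|\hat\beta_n-\beta\|\ge c_0\max\big\{n^{-\gamma_1},\,n^{-\gamma_2}(\log n)^{-3\kappa},\,n^{-\gamma_3}\big\}\Big)\ge\frac14 .$$

The unfavourable law in Theorem 2 changes with $n$. The next result removes this dependence.

**Theorem 3** *For every sequence of estimators $\hat\beta_n$ and every $\eta>0$ there exists $P\in\mathcal P$, not depending on $n$, such that*

$$\limsup_{n\to\infty}P\big(\|\hat\beta_n-\beta\|\ge n^{-\gamma-\eta}\big)\ge\frac15 .$$

## 5 Examples

### 5.1 The cube-root threshold

Solving $\gamma_2\ge1/3$ and $\gamma_3\ge1/3$ shows that $\gamma\ge1/3$ if and only if

$$d/s\le(1-1/\kappa)\min(3\kappa+1,\,8).$$

If the inequality is strict, Theorem 1 gives a rate faster than $n^{-1/3}$. If it fails, Theorem 3 shows that no estimator satisfies $\hat\beta_n-\beta=O_P(n^{-1/3})$ at every $P\in\mathcal P$. This includes the profile maximum score estimator with any bandwidth.

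### 5.2 Lipschitz choice probabilities

For $\kappa=1$ we get $\gamma=s/(3s+d)$. This is the familiar exponent for estimating an entire $s$-smooth decision boundary under a linear margin (Tsybakov, 2004). Thus the finite dimension of $\beta$ brings no polynomial gain. For $d=1$ and $s=2$ the exponent is $2/7$.

For every finite $s$, the inequality $\gamma<1/3$ persists for $\kappa$ slightly above one. The cube-root rate can therefore fail even when the error density is positive and Hölder continuous near zero.

### 5.3 When the nuisance function does not affect the exponent

We have $\gamma=\kappa/(2\kappa+1)$ if and only if

$$d/s\le(1-1/\kappa)(2+1/\kappa)\min(\kappa,2).$$

For $s=\kappa$ and $d=1$ this reads $\kappa\ge(1+\sqrt{17})/4\approx1.28$. For $s=\kappa$ and large $d$ the threshold is asymptotic to $d/4$. The sufficient condition of Chen and Gao (2026), for their different functional, gives $1.5$ and $d/2$ in these two cases.

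If $\kappa\le2$, then $\gamma_3\ge(1+\kappa)/(2A+D)\ge\min(\gamma_1,\gamma_2)$, so only the first two regimes occur. If $\kappa\ge2+\sqrt2$, then $\gamma_2\ge\gamma_3$. For intermediate $\kappa$, the exponent is successively $\gamma_1$, $\gamma_3$ and $\gamma_2$ as $d/s$ grows.

## Appendix: Proofs

We write $a\lesssim b$ for $a\le Cb$, and $a\preceq b$ for $a\le C(\log n)^Cb$. Unless stated otherwise, constants depend only on $p,d,\kappa,s,L$, and $n$ is large. Three auxiliary lemmas are given at the end.

**Proof of Theorem 1.** Split the data into a fixed, sufficiently large number of subsamples, each of size of order $n$. Put $\ell=\lceil\kappa\rceil-1$, and $\alpha_r=1-r/\kappa>0$ for $0\le r\le\ell$. Let $K$ be a $C^\infty$ kernel supported on $[-1,1]$, with integral one and vanishing moments of orders $1,\dots,\ell$, and let $K_\rho=K(\cdot/\rho)/\rho$.

To a resolution $\varepsilon$ we attach the bandwidth $\rho=\varepsilon^{1/\kappa}$ and the partition of $[0,1]^d$ into dyadic cubes of side $h\in(\varepsilon^{1/s}/2,\varepsilon^{1/s}]$. Recall that $n\varepsilon_0^{A+D}=1$ and $\varepsilon_0^\kappa=n^{-\gamma_2}$.

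*Step 1: the pilot.* Work at resolution $\varepsilon_0$ and fix a cube $\mathcal C$. Let $\varphi$ be a basis of the polynomials of degree at most $\lfloor s\rfloor$ that contains the constant 1 and is orthonormal for the uniform law on $\mathcal C$. Put $T=(\varphi(z)^T,x^T)^T$ and

$$\Theta=\{\theta:\ |T^T\theta|\le1/4\text{ on }[-1,1]^p\times\mathcal C\}.$$

Taylor approximation of $g$ gives $\theta_0\in\Theta$, with last $p$ coordinates $\beta$, such that $T^T\theta_0=x^T\beta+g(z)+O(\varepsilon_0)$.

Let $\hat\Lambda(\theta)$ be the average over the first subsample of $h^{-d}I(Z\in\mathcal C)\,S\,T\,K_\rho(-V-T^T\theta)$. By (A4), its mean is within $O(\varepsilon_0)$ of

$$\Lambda(\theta)=h^{-d}\int_{\mathcal C}\int T\,q\big(T^T(\theta_0-\theta),z|x\big)\,dP_X(x)\,dz .$$

The summands have variance and supremum of order at most $h^{-d}\rho^{-1}\lesssim n\varepsilon_0^2$, and their Lipschitz constants in $\theta$ are polynomial in $n$. Bernstein's inequality on a net therefore gives $\sup_\Theta\|\hat\Lambda-\Lambda\|\lesssim\varepsilon_0\log n$ on all cubes, with probability at least $1-1/n$.

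By (A1) and (A5), $\Lambda(\theta_0)=0$ and $(\theta_0-\theta)^T\Lambda(\theta)\ge L^{-2}\|\theta-\theta_0\|^2$. Hence a minimizer of $\|\hat\Lambda\|$ over $\Theta$ is within $O(\varepsilon_0\log n)$ of $\theta_0$. Combining the cubes yields a piecewise polynomial $\hat\xi$ such that

$$e:=\xi-\hat\xi\quad\text{satisfies}\quad\|e\|_\infty\lesssim\varepsilon_0\log n. \tag{2}$$

If $\kappa=1$, the last $p$ coordinates of $\int\hat\xi$, projected onto the unit ball, prove the theorem. From now on let $\kappa>1$, and condition on a first subsample satisfying (2). It remains to estimate $\int e$.

*Step 2: linear statistics.* Put $\hat U=V+\tilde X^T\hat\xi(Z)$ and $\tilde q(u,z|x)=q(u+\tilde x^Te(z),z|x)$. For $r\le\ell$ define the tensors

$$Q_r(z)=\frac{(-1)^r}{r!}\int\tilde x^{\otimes(r+1)}\,\partial_u^r\tilde q(0,z|x)\,dP_X(x),\qquad H_r^\varepsilon=\frac{(-1)^r}{r!}\,S\,\tilde X^{\otimes(r+1)}K_\rho^{(r)}(-\hat U).$$

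Define $Q_r^\varepsilon$ like $Q_r$, with $\tilde q$ replaced by its convolution with $K_\rho$ in $u$. For $c\in L_2[0,1]^d$, (A3) and the identity $\rho^{-2r-1}=\varepsilon^{2\alpha_r-A}$ give

$$E[c(Z)H_r^\varepsilon]=\int c\,Q_r^\varepsilon,\qquad E\|c(Z)H_r^\varepsilon\|^2\lesssim\|c\|_2^2\,\varepsilon^{2\alpha_r-A}. \tag{3}$$

Let $\Pi_\varepsilon$ be the $L_2$ projection onto piecewise polynomials of degree at most $(\ell+1)\lfloor s\rfloor$ on the partition attached to $\varepsilon$. Its kernel $\Pi_\varepsilon(z,z')$ is $O(h^{-d})$ and vanishes unless $z$ and $z'$ lie in the same cube. We claim that

$$\|Q_r^\varepsilon-Q_r\|_\infty+\|\Pi_\varepsilon Q_r^\varepsilon-Q_r\|_\infty\preceq\varepsilon^{\alpha_r}\qquad(\varepsilon_0^\kappa/2\le\varepsilon\le\varepsilon_0). \tag{4}$$

The first term is the usual kernel bias, $O(\rho^{\kappa-r})$. For the second, fix $x$, $|u|\le\rho$ and a cube of side $h$. This cube lies in a cube of the pilot partition. We approximate $\tilde q(u,\cdot|x)$ on it in three stages.

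1. Replace $\tilde x^Te(z)$ by a polynomial $e^\circ(z)$ of degree at most $\lfloor s\rfloor$. This costs $O(h^s)$, and $|e^\circ|\le a:=C\varepsilon_0\log n$.
2. Replace $y\mapsto q(u+y,z|x)$ by its Lagrange interpolant at $\ell+1$ equally spaced nodes $y_j$ of $[-a,a]$. This costs $O(a^\kappa)$, and the Lagrange basis is bounded on $[-a,a]$.
3. Replace each $q(u+y_j,\cdot|x)$ by its Taylor polynomial. This costs $O(h^s)$.

The result is a polynomial of the permitted degree. Thus $|\Pi_\varepsilon\tilde q-\tilde q|\preceq\varepsilon$ for $|u|\le\rho$, and (4) follows from $\|K_\rho^{(r)}\|_1\lesssim\rho^{-r}$.

Set $J_0=0$. For $r\ge1$ let $J_r(z)$ be the average of $\Pi_{\varepsilon_0}(z,Z)H_r^{\varepsilon_0}$ over the second subsample. The summands have variance $O(n\varepsilon_0^{2\alpha_r})$ and size $O(n\varepsilon_0^{\alpha_r+1})$. Apply Bernstein's inequality to the polynomial coefficients on each cube. Together with (2) and (4), it shows that with probability at least $1-1/n$,

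$$\Delta_r:=Q_r-J_r\quad\text{satisfies}\quad\|\Delta_r\|_\infty\preceq\varepsilon_0^{\alpha_r}\qquad(0\le r\le\ell). \tag{5}$$

Condition on such a second subsample. Since $\partial_uq(0,z|x)\ge1/L$ and $\partial_uq$ is Hölder continuous in $u$, (A1), (2) and (5) imply that $J_1^{-1}$ and all the $J_r$ are uniformly bounded.

*Step 3: polynomial inversion.* Expanding the identity $\int\tilde x\,\tilde q(-\tilde x^Te(z),z|x)\,dP_X=0$ gives $\sum_{r\le\ell}Q_r[e,\dots,e]=O(\|e\|^\kappa)$, where $Q_r$ acts as an $r$-linear map. Equivalently, $e=\Psi(e)+O(\|e\|^\kappa)$ at each $z$, with

$$\Psi(y)=-J_1^{-1}\Big\{\Delta_0+\Delta_1[y]+\sum_{r=2}^\ell(J_r+\Delta_r)[y,\dots,y]\Big\}.$$

We have $\|\Delta_0\|\lesssim\|e\|$. Hence $\Psi$ maps a ball of radius $C\varepsilon_0\log n$ containing $e$ into itself, with Lipschitz constant $\preceq\varepsilon_0^{1-1/\kappa}$. After $\lceil\kappa\rceil$ iterations started at zero, the distance to $e$ is $\preceq\varepsilon_0^\kappa$.

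Each coordinate of this iterate is a polynomial in the entries of the $\Delta_r$, with known bounded coefficients and a bounded number of terms. Give an entry of $\Delta_r$ the weight $1-r$. By induction on the iterations, every monomial has total weight at least one. It thus suffices to estimate, with root mean square error $\preceq n^{-\gamma}$, an integral

$$\int c(z)\prod_{j=1}^kF_j(z)\,dz,\qquad\text{where }\sum_{j=1}^kr_j\le k-1. \tag{6}$$

Here $c$ is known and bounded, and $F_j$ is an entry of $\Delta_{r_j}$. We abbreviate $a_j=\alpha_{r_j}$.

*Step 4: decomposition into blocks.* Let $\varepsilon_l=2^{-l}\varepsilon_0$, and choose $N\lesssim\log n$ with $\varepsilon_0^\kappa/2<\varepsilon_N\le\varepsilon_0^\kappa$. Obtain $F_j^l$ and $\bar F_j^l$ from $F_j$ by replacing $Q_r$ with $Q_r^{\varepsilon_l}$ and $\Pi_{\varepsilon_l}Q_r^{\varepsilon_l}$ respectively. Put $\bar F_j^{-1}=0$. The *blocks* of level $l$ are

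$$\bar F_j^l-\bar F_j^{l-1},\qquad F_j^l-\bar F_j^{l-1},\qquad\text{and, if }l\ge1,\quad F_j^l-F_j^{l-1}.$$

We call the first one *projected*. By (4) and (5), each block has supremum norm $\preceq\varepsilon_l^{a_j}$.

The constraint in (6) gives $\sum_{i\ne j}a_i\ge k-1-\sum_{i\ne j}r_i\ge r_j$. So, when every other factor $i$ is $\preceq\varepsilon_0^{a_i}$, interchanging $F_j$, $F_j^N$ and $\bar F_j^N$ changes a product by

$$\preceq\varepsilon_0^{\kappa a_j+r_j}=\varepsilon_0^\kappa. \tag{7}$$

Replace every $F_j$ by $\bar F_j^N$ and expand into projected blocks. In each product, single out the factor of highest level, breaking ties by the largest index. Fix its index $j$ and the levels of the other factors. Its own level then ranges over an interval $\{l',\dots,N\}$, and if this interval is nonempty its blocks sum to $\bar F_j^N-\bar F_j^{l'-1}$. By (7) we may replace this sum with

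$$F_j^N-\bar F_j^{l'-1}=(F_j^{l'}-\bar F_j^{l'-1})+\sum_{l=l'+1}^N(F_j^l-F_j^{l-1}).$$

Up to an error $\preceq n^{-\gamma}$, (6) is therefore a sum of $O(N^k)$ integrals $\int c\,b_1\cdots b_k$. After relabelling, $b_j$ is a block of level $l_j$, we have $l_1\le\dots\le l_k$, and $b_1,\dots,b_{k-1}$ are projected.

Write $\varepsilon_{l_j}=n^{-x_j}$. We discard the integrals with $\sum_ja_jx_j>\gamma$, whose total is $\preceq n^{-\gamma}$.

*Step 5: estimation of the remaining integrals.* Assign a separate unused subsample to each $j\le k$. By (3) and the self-adjointness of $\Pi_\varepsilon$, for any known $\omega\in L_2$ the integral $\int\omega b_j$ has an unbiased sample mean estimator with variance

$$\lesssim\|\omega\|_2^2\;n^{-2a_jx_j-(1-Ax_j)}. \tag{8}$$

If $b_j$ is projected, this estimator equals $\int\omega\hat b_j$, where $\hat b_j(z)$ is the unbiased estimator of $b_j(z)$ obtained from the weights $\Pi_\varepsilon(z,Z)$. Since $(A+D)x_j\ge1$, the bound on its variance dominates the bound on its squared mean, and

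$$E\hat b_j(z)^2\preceq n^{-2a_jx_j-\{1-(A+D)x_j\}}. \tag{9}$$

Estimate $\int c\,b_1\cdots b_k$ by applying the estimator in (8), for $j=k$, to $\omega=c\,\hat b_1\cdots\hat b_{k-1}$. This is unbiased. Expose the subsamples in order. The $i$-th martingale increment is the centred estimator in (8) for $b_i$, with $\omega=c\prod_{j<i}\hat b_j\prod_{j>i}b_j$. By (8), (9) and independence, its variance is $\preceq n^{-\Phi_i}$, where

$$\Phi_i=2\sum_{j=1}^ka_jx_j+\sum_{j<i}\{1-(A+D)x_j\}+1-Ax_i. \tag{10}$$

Lemma 4 gives $\Phi_i\ge2\gamma$. Summing over all terms by the triangle inequality, we obtain an estimator of $\int e$ with root mean square error $\preceq n^{-\gamma}$.

Add $\int\hat\xi$, keep the last $p$ coordinates and project onto the unit ball. If the construction is undefined, set $\hat\beta_n=0$. The events on which (2) or (5) fails contribute $O(1/n)$ to the risk. □

**Proof of Theorem 2.** We perturb a general base law, because this is needed for Theorem 3.

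*Step 1: base laws.* Call a law *flat* if it has the uniform design of Remark 3, $g$ is $C^\infty$, and $E(S|V,X,Z)=m(U,X,Z)$ for a $C^\infty$ function $m$, defined for all $u\in\mathbb R$, such that:

- $1/16<\inf\partial_um\le\sup\partial_um<1/6$;
- $m(u,x,z)=\lambda(x,z)u$ for $|u|\le u_0$, for some function $\lambda$ and some $u_0>0$;
- the suprema of the norms in (A2) and (A4) are strictly below their bounds.

A flat law belongs to $\mathcal P$. Indeed, $q=m/4$ for $|u|\le1$, and we may take $(1+m)/2$, truncated to $[0,1]$, as the distribution function of $\zeta$ given $(X,Z)$. The law $P_0$ with $\beta=0$, $g=0$ and $m=u/8$ is flat.

*Step 2: perturbations.* Fix a flat law with index $U$. Choose $C^\infty$ functions $\chi$, $\psi$ and $B$ as follows.

- $0\le\chi\le1$, $\chi=1$ on $[-1/2,1/2]$, and $\chi=0$ outside $[-1,1]$.
- $|\psi|\le1$, $\psi=1$ on $[-1/4,1/4]$, and $\psi(y+1)=-\psi(y)$.
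- $B\ge0$ is supported in $(-1,1)^d$, and $\sum_{\nu\in\mathbb Z^d}B(\cdot-\nu)=1$.

Put $\tilde B=B/\{\sum_\nu B(\cdot-\nu)^2\}^{1/2}$, $M=\lceil\log n\rceil$, $\rho=\varepsilon^{1/\kappa}$ and $h=\varepsilon^{1/s}$. Let $c>0$ be a small constant. For $\sigma=\pm1$, replace the conditional mean of $S$ by

$$m(U,X,Z)+\lambda(X,Z)\,\chi(U/\rho)\,R_\sigma(U,X,Z),$$

with one of the following three choices. In each we write $\Gamma=G(z)+\sigma\delta x_1$, and the $t_\nu$ are independent.

**(a)** Let $n\varepsilon^A=1/4$, $G=0$, $\delta=c\varepsilon$ and $R_\sigma=\Gamma$.

**(b)** Let $n\varepsilon^A(4h)^d=\exp(-3)$, $w=c\varepsilon/M^3$ and $\delta=cw^\kappa$. Each $t_\nu$ is the average of $2M$ independent uniform variables on $[-1,1]$, and

$$G(z)=c\varepsilon\sum_\nu t_\nu B(z/h-\nu),\qquad R_\sigma=G+\sigma\delta x_1\,\psi\Big(\frac{u+G}{w}\Big).$$

**(c)** Let $n^2\varepsilon^{2A}(4h)^d=1/4$ and $\delta=c^2\varepsilon^2/\rho$. The $t_\nu$ are fair signs, and

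$$G(z)=c\varepsilon\sum_\nu t_\nu\tilde B(z/h-\nu),\qquad R_\sigma=\Gamma-\sigma x_1\frac G\rho\,(u+\Gamma).$$

The three values of $\delta$ have the orders of the three terms in the theorem. For small $c$ we have $|\chi R_\sigma|\le\varepsilon$, $|\Gamma|\le\rho/4$, and, in (b), $\delta\le w/8$.

Put $u'=u+\Gamma$, and let $m'(u',x,z)$ denote the perturbed conditional mean in this coordinate. Near $u'=0$ it equals $\lambda u'$ in (a) and (b), and $\lambda(1-\sigma x_1G/\rho)u'$ in (c). The new boundary is therefore exactly partially linear, with parameters

$$\beta+\sigma\delta(1,0,\dots,0)^T\qquad\text{and}\qquad g+G.$$

We next bound derivatives of bounded order $j$. The bounds are uniform in $\sigma$ and $(t_\nu)$, with constants depending on the base law. On $|u'|\le1$, the derivatives of $m'-m$ in $u'$ are $O(c\varepsilon\rho^{-j}+\delta w^{-j})$, the second term being present only in (b). The derivatives of $m'-m$ and of $G$ in $z$ are $O(c\varepsilon h^{-j})$. For the latter bound, note that $\varepsilon\le\rho$ and that the argument $(u'-\sigma\delta x_1)/w$ of $\psi$ does not depend on $z$.

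By interpolation, the $C^\kappa$ and $C^s$ norms in (A2) and (A4) change by at most

$$O(c\varepsilon\rho^{-\kappa}+\delta w^{-\kappa})\qquad\text{and}\qquad O(c\varepsilon h^{-s}) \tag{11}$$

respectively, and the same bounds hold for the norms of the differences. The first quantity also bounds the change in $\inf\partial_um$ and $\sup\partial_um$. Both quantities are $O(c)$. So, for the base law $P_0$ and small $c$, every perturbed law is flat.

*Step 3: the two mixtures are close.* Let $\mathbb P_\sigma$ be the law of the sample, averaged over $(t_\nu)$. It can be generated as follows. Given the covariates and $(t_\nu)$, draw independent signs $W_i$ with means $\chi(U_i/\rho)R_\sigma(U_i,X_i,Z_i)/\varepsilon$. Then draw $S_i$ with mean

$$m(U_i,X_i,Z_i)+\varepsilon\lambda(X_i,Z_i)I(|U_i|\le\rho)\,W_i .$$

Declare observation $i$ *revealed*, independently, with probability $\varepsilon^2I(|U_i|\le\rho)$. Given $(X_i,Z_i)$, this happens with probability at most $\varepsilon^A$. Let $\tau$ be the total variation distance between the two laws of the revealed $W_i$, given the covariates and the revealed set. Since $|m(U_i,X_i,Z_i)|\le17/48$ and $\lambda\le1/6$, Lemma 5 applies conditionally on the covariates. With Jensen's inequality it gives

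$$\mathrm{TV}(\mathbb P_+,\mathbb P_-)^2\le E\tau .$$

Link two revealed observations when $\|Z_i-Z_j\|_\infty<2h$. Different connected clusters involve disjoint sets of the $t_\nu$, so their signs are conditionally independent.

In case (a), $E\tau\le P(\text{some observation is revealed})\le1/4$.

In case (c), $EG=0$ and $EG^2=c^2\varepsilon^2$ at every $z$, so $ER_\sigma=0$. Thus $\tau=0$ unless some pair is linked, and $E\tau\le n^2\varepsilon^{2A}(4h)^d=1/4$.

In case (b), counting spanning trees bounds the probability of a cluster with at least $M$ members by

$$\binom nM M^{M-2}\varepsilon^{AM}(4h)^{d(M-1)}\le n\exp\{1-2(M-1)\}\to0 .$$

If there is no such cluster, Lemma 6 gives $\tau\le n(2^{d+3}/M)^M\to0$.

Hence $\mathrm{TV}(\mathbb P_+,\mathbb P_-)\le1/2$ in all three cases. The two slopes are $2\delta$ apart, so the two probabilities of an error of at least $\delta$ sum to at least $1/2$. For any estimator, some perturbed law therefore satisfies

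$$P(\|\hat\beta_n-\beta\|\ge\delta)\ge1/4. \tag{12}$$

□

**Proof of Theorem 3.** We may assume $\eta<1/2$. Choose $\kappa'>\kappa$ and $s'>s$ whose exponent satisfies $\gamma(\kappa',s')<\gamma+\eta$. Given a flat law, perform the construction of the preceding proof with $(\kappa',s')$, using the case that gives the largest $\delta$. Then $\delta\ge2n^{-\gamma-\eta}$ for large $n$.

We continue to measure smoothness with $(\kappa,s)$, so the bounds (11) now tend to zero. For large $n$ every perturbed law is thus flat, and one of them satisfies (12).

Let $\varrho$ be the sum of the following distances between two such laws: the total variation distance for one observation, the distance between the slopes, the $C^s$ distance between the functions $g$, and the distances between the functions $m$ in supremum norm and in the norms of (A4). The $\varrho$-size of the perturbation tends to zero as $n\to\infty$.

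Starting from $P_0$, we can therefore choose $n_1<n_2<\cdots$ and flat laws $P_j$, with slopes $\beta_j$, such that for $j\ge1$

$$P_j\big(\|\hat\beta_{n_j}-\beta_j\|\ge2n_j^{-\gamma-\eta}\big)\ge\frac14,\qquad\varrho(P_j,P_{j+1})\le\frac{2^{-j}}{20n_j}.$$

The slopes and the functions $g$ and $m$ converge. The limiting $m$ is increasing in $u$ and vanishes at zero, and (A1)–(A5) pass to the limit. We obtain $P\in\mathcal P$ with $\varrho(P,P_j)\le1/(20n_j)$.

Samples of size $n_j$ from $P$ and $P_j$ are within $1/20$ in total variation, and $\|\beta-\beta_j\|\le n_j^{-\gamma-\eta}$. Hence $P(\|\hat\beta_{n_j}-\beta\|\ge n_j^{-\gamma-\eta})\ge1/5$ for all $j\ge1$. □

It remains to establish the three lemmas.

**Lemma 4** *Let $a_j=1-r_j/\kappa$, with integers $0\le r_j<\kappa$ satisfying $\sum_{j\le k}r_j\le k-1$. Put $x_0=1/(A+D)$. If $x_0\le x_1\le\dots\le x_k$ and $\sum_ja_jx_j\le\gamma$, then the quantities in (10) satisfy $\Phi_i\ge2\gamma$ for all $i$.*

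**Proof.** We have $\Phi_1\ge\dots\ge\Phi_k$, and $\Phi_k$ is affine. In terms of the increments $x_j-x_{j-1}$, the constraints define a simplex. It suffices to check $\Phi_k$ at its vertices.

At the vertex $(x_0,\dots,x_0)$, the inequality $\sum_ja_j\ge1$ gives $x_0\le\gamma$. Since $A\gamma\le1$,

$$\Phi_k\ge1-(A-2)x_0\ge1-(A-2)\gamma\ge2\gamma .$$

At any other vertex, $\sum_ja_jx_j=\gamma$, the last $t\ge1$ coordinates have a common value $y$, and the others equal $x_0$. There,

$$\Phi_k-2\gamma=t-\{tA+(t-1)D\}\,y .$$

Put $v=1-1/\kappa$ and $\mu_t=1+(t-1)v$. It is enough to prove

$$y\le\gamma/\mu_t\qquad\text{and}\qquad\gamma\{tA+(t-1)D\}\le t\mu_t. \tag{13}$$

For the first inequality, let $b=\sum_{j>k-t}r_j-(t-1)$, so that $\sum_{j>k-t}a_j=\mu_t-b/\kappa>0$. If $b\le0$ the claim is immediate. If $b>0$, then $\sum_{j\le k-t}r_j\le k-t-b$, and hence $\sum_{j\le k-t}a_j\ge b$. Using $x_0\ge\gamma/\kappa$ and $\mu_t\ge1$, we get

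$$(\mu_t-b/\kappa)\,y\le\gamma(1-b/\kappa)\le(\mu_t-b/\kappa)\,\gamma/\mu_t .$$

For $t=1$, the second inequality in (13) is $A\gamma\le1$. Let $t\ge2$. If $\kappa\le2$, its left side is at most $1+(t-1)\kappa$, and

$$t\mu_t-1-(t-1)\kappa=(t-1)\,v\,(t-\kappa)\ge0 .$$

If $\kappa\ge2$, its left side is at most $(t-1)\gamma(2A+D)\le2(t-1)(1+v)$, and

$$t\mu_t-2(t-1)(1+v)=(t-2)\{(t-1)v-1\}\ge0,$$

because $v\ge1/2$. □

The next lemma is a version of the erasure comparison of Polyanskiy and Wu (2020). We include a direct proof.

**Lemma 5** *Consider two laws for $W\in\{\pm1\}^n$. Given $W$, let the $S_i$ be independent signs with means $b_i+a_iW_i$, where $|a_i|+|b_i|\le1/2$. Let the random set $\mathcal R$ contain each $i$ with probability $\eta_i\ge2a_i^2$, independently of everything else. Then the squared total variation distance between the two laws of $(S_i)$ is at most the expectation over $\mathcal R$ of the total variation distance between the two laws of $(W_i)_{i\in\mathcal R}$.*

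**Proof.** Let a fair sign $\sigma$ select the law. For an observation $O$, put $\mathcal I(O)=E[E(\sigma|O)^2]$. The total variation distance between the two laws of $O$ is $E|E(\sigma|O)|$, so $\mathrm{TV}^2\le\mathcal I\le\mathrm{TV}$.

Suppose that $S_i$ is independent of $(\sigma,O)$ given $W_i$, and write $E(\sigma|O,W_i)=c_1(O)+c_2(O)W_i$. Then

$$\mathcal I(O,W_i)-\mathcal I(O)=E\big[c_2^2\,\mathrm{Var}(W_i|O)\big],$$

$$\mathcal I(O,S_i)-\mathcal I(O)=E\Big[c_2^2\,\frac{a_i^2\,\mathrm{Var}(W_i|O)^2}{\mathrm{Var}(S_i|O)}\Big].$$

Since $\mathrm{Var}(S_i|O)\ge3/4$, we obtain $\mathcal I(O,S_i)\le(1-\eta_i)\mathcal I(O)+\eta_i\mathcal I(O,W_i)$. The right side is the value of $\mathcal I$ when $S_i$ is replaced by a report that shows $W_i$ with probability $\eta_i$ and is blank otherwise. Making this replacement for $i=1,\dots,n$ proves the lemma. □

**Lemma 6** *In construction (b), fix the covariates and a set of at most $M$ observations. The laws of their signs $W_i$ under $\sigma=1$ and $\sigma=-1$ are within $(2^{d+3}/M)^M$ in total variation.*

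**Proof.** These observations involve at most $2^dM$ coefficients $t_\nu$, which we collect in a vector $t$. Their common density $\pi$ is a convolution of $2M$ uniform densities, each of total variation $2M$. Hence $\|\pi^{(j)}\|_1\le(2M)^j$ for $j\le M$.

For a subset $I$ of the observations, expand $E_\sigma\prod_{i\in I}W_i$ according to the set $I'\subset I$ of factors that contribute their oscillating term. Terms with $|I'|$ even do not depend on $\sigma$. A term with $|I'|$ odd is a number of modulus at most one times $\int F\Omega\,dt$, where

$$F(t)=\prod_\nu\pi(t_\nu)\prod_{i\in I\setminus I'}\frac{G(Z_i)}{\varepsilon},\qquad\Omega(t)=\prod_{i\in I'}\psi\Big(\frac{U_i+G(Z_i)}{w}\Big).$$

Add $M^{-3}$ to every coordinate of $t$. Because the translates of $B$ sum to one, this adds $w$ to every $G(Z_i)$, and so it changes the sign of $\Omega$. With $\mathbf 1=(1,\dots,1)$, it follows that

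$$2^M\int F\Omega=\int\sum_{j=0}^M(-1)^j\binom MjF(t+jM^{-3}\mathbf 1)\,\Omega(t)\,dt .$$

Let $\partial=\sum_\nu\partial/\partial t_\nu$. The sum is an $M$-th finite difference, so the right side has modulus at most $M^{-3M}\|\partial^MF\|_1$. On the support of $F$, each $G(Z_i)/\varepsilon$ is linear, is bounded by one, and has $\partial$-derivative $c\le1$. Leibniz's formula gives

$$\|\partial^MF\|_1\le(2^{d+1}M^2+M)^M\le(2^{d+2}M^2)^M .$$

Thus $|\int F\Omega|\le(2^{d+1}/M)^M$, and each moment differs between the two laws by at most $2^M(2^{d+1}/M)^M$. The total variation distance between two laws on a discrete cube is at most the sum of the absolute differences of these moments. There are at most $2^M$ of them, which completes the proof. □
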